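\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{No single predictor can forecast all the processes that are predicted by logistic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A predictor gives the conditional distribution of the next bit of a sequence and is judged by its expected time-averaged Kullback--Leibler error. D.~Ryabko and B.~Ryabko showed that no predictor is consistent on all the sources that have a consistent stationary ergodic predictor. Their examples use infinitely many parameters. We show that the same obstruction occurs in a classical one-parameter family: the binary processes generated by the logistic maps $y\mapsto ay(1-y)$ under their absolutely continuous invariant probability measures. A source is predicted by such a process with $a<4$ if and only if its runs of zeros obey a deterministic bound. Hence every predictor loses almost one bit per symbol on some source of this kind. If only every second output of the map is kept, then every binary source is predicted by some logistic map. In both cases the cumulative error can be made at most $\log n+O(\log\log n)$, and in the worst case no stationary predictor improves the leading term.
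\end{abstract}

\section{Introduction}
Bits $x_1,x_2,\dots$ are drawn from an unknown distribution, and after each of them one has to give the probabilities of the next. A forecaster who adopts a family $\cC$ of models need not believe that the source belongs to $\cC$. It is enough to believe that some member of $\cC$ predicts the source with vanishing average error. Let $\cC^+$ be the set of sources for which this is true. The question is whether one predictor can serve for all of $\cC^+$.

In \cite{RR} the answer is shown to be negative for the family of stationary ergodic processes, and even for hidden Markov chains with countably many states. The proof writes an arbitrary sequence into the output function of a chain, one symbol per state. The result is described there as rather tight, since the answer is positive for chains with finitely many states. This might suggest that natural families with few parameters are safe.

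Here we show that the logistic family, which has a single parameter, is not. The state space, the form of the map and the observed bit are all fixed, and the initial distribution is determined by the map. We describe exactly which sources these models predict. The main step shows that every stationary measure with bounded runs of zeros is dominated, on words of length $n$, by one logistic process, up to a factor that grows with $n$ as slowly as we wish. Thus, on sources with bounded runs of zeros, logistic maps predict as much as all stationary processes together.

\noindent{\bf Prior work.}
A predictor for all stationary ergodic sources was constructed in \cite{BR}. The problem of predicting $\cC^+$ was posed in \cite{DR}, where it is solved for finite-memory processes. A later account is \cite{book}. Our reduction from arbitrary sources to stationary ones is a variant of the restart construction of \cite{RR,BR}.

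The device of trapping the orbits of a quadratic map for long times goes back to Johnson \cite{Jo} and to Hofbauer and Keller \cite{HK}. Thunberg \cite{Th} studied the resulting discontinuity of natural measures. Rojas and Yampolsky used the device to obtain non-computable physical measures, carried by cycles \cite{RY}; see also \cite{RY2} on computational universality in this family.

The closest result is due to Dobbs and Todd \cite[Theorems 1.30, 1.31]{DT}. They show that weak limits of absolutely continuous invariant measures can be very general, and in particular can be convex combinations of such a measure and a mass at a repelling fixed point. Lemma~\ref{l:key} below is a version of their phenomenon, and its last step is in the spirit of their comparison of entropy with the Lyapunov exponent. We prove the version that can be iterated: the cycles are prescribed, the weight is prescribed up to absolute constants, and the densities are controlled in $L^1$. Weak approximation alone does not answer our question, since finite-memory processes approximate every stationary process and yet the answer for them is positive. What is needed is one parameter that works for all word lengths.

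\section{Preliminaries}
Let $\X=\{0,1\}$ and let $\cP$ be the set of probability measures on $\X^\infty$. For a word $w$ of length $|w|$, we write $\mu(w)$ for the probability that the sequence starts with $w$. Logarithms are binary. As in \cite{RR}, put
\[
d_n(\mu,\rho)=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})},\quad
d(\mu,\rho)=\liminf_{n}\frac{d_n(\mu,\rho)}{n}.
\]
We say that $\rho$ \emph{predicts} $\mu$ if $d(\mu,\rho)=0$. The set $\cC^+$ consists of the measures predicted by some member of $\cC$. All our statements remain true with $\limsup$ in place of $\liminf$. Let $\Sigma_r$ be the set of sequences that do not contain $r+1$ consecutive zeros.

Let $F_a(y)=ay(1-y)$ on $[0,1]$, where $1\le a\le4$. Suppose that $F_a$ has an absolutely continuous invariant probability measure (\emph{acip}). Draw $y$ from it, and let $x_n=0$ if $F_a^{n-1}(y)<1/2$ and $x_n=1$ otherwise. Call the law of this sequence $\nu_a$, and let $\cL$ be the set of all such laws. For example, $\nu_4$ is fair coin tossing. Let $\cL_2$ be the set of ergodic measures that arise as the law of $x_1,x_3,x_5,\dots$ under some $\nu_a$.

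The substitution $z=a(1/2-y)$ turns $F_a$ into
\[
f_c(z)=z^2+c,\qquad c=a/2-a^2/4,
\]
on $I_c=[-a/2,a/2]$. The symbol $0$ now means $z>0$, and $a=4$ means $c=-2$. Note that $f_c^{-1}(I_c)\subset I_c$. If $-2<c<0$, then $f_c(c)<a/2$ and $f_c(z)<z$ on $[0,a/2)$. Hence, for each such~$c$,
\begin{equation}\label{e:runs}
\begin{gathered}
\text{the points of $[0,f_c(c)]$ become negative}\\
\text{within a bounded number of steps.}
\end{gathered}
\end{equation}
For an invariant measure $m$, let $\hat m$ be the law of its symbol sequence. For a finite measure $m$, let $\chi(m)=\int\log|2z|\,dm$. The points $f_c^i(0)$, $i\ge1$, are called \emph{postcritical}.

We use the following classical facts; \cite{MS} is a general reference.

\smallskip\noindent
(F1) \cite{BL,Ke,Le} If $f_c$ has an acip, then it is unique and ergodic. Denote it by $m_c$ and its density by $\phi_c$, so that $\nu_a=\hat m_c$. Lebesgue almost every orbit in $I_c$ is equidistributed with respect to $m_c$. The entropy rate of $\hat m_c$ equals $\chi(m_c)$ and is positive. For some $\ell\ge1$, the support of $m_c$ consists of $\ell$ cyclically permuted subintervals of $[c,f_c(c)]$ with disjoint interiors, one of which has $0$ in its interior, and $f_c^\ell$ is mixing on each of them.

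\smallskip\noindent
(F2) \cite{Mi} If the orbit of $0$ lands on a repelling cycle, then $f_c$ has an acip.

\smallskip\noindent
(F3) \cite{DH} If $q(c)$ is a repelling periodic point depending smoothly on $c$, and $f_{c_0}^l(0)=q(c_0)$, then $c\mapsto f_c^l(0)-q(c)$ has nonzero derivative at $c_0$.

\smallskip\noindent
(F4) If $h$ is an inverse branch of an iterate of $f_c$ on an open interval, then $|h'|^{-1/2}$ is concave. This expresses the fact that $f_c$ has negative Schwarzian derivative.

\section{Main results}
\begin{theorem}\label{t:main}
(i) A measure $\mu\in\cP$ is predicted by some $\nu_a$ with $a<4$ if and only if $\mu(\Sigma_r)=1$ for some $r$. In that case one can choose $a<4$, arbitrarily close to $4$, so that $\nu_a$ is mixing and
\begin{equation}\label{e:main}
\nu_a(x_{1..n})\ge\frac{\mu(x_{1..n})}{2^{15}\,n\log^3(2n)}
\end{equation}
for all $n\ge1$ and all $x_{1..n}$.

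(ii) For every predictor $\rho\in\cP$ and every $\epsilon>0$ there is a Dirac measure $\mu\in\cL^+$ with $d(\mu,\rho)\ge1-\epsilon$.

(iii) $\cL_2^+=\cP$. In particular, for every $\rho\in\cP$ there is $\mu\in\cL_2^+$ with $d(\mu,\rho)\ge1$.
\end{theorem}

Part (iii) contains the theorem of \cite{RR}, with the set of all stationary ergodic processes replaced by its subset $\cL_2$. All three parts rest on the following statement.

\begin{theorem}\label{t:dom}
Let $\eta$ be a stationary measure with $\eta(\Sigma_r)=1$ for some $r\ge1$, and let $\omega:\N\to[1,\infty)$ tend to infinity. There are parameters $a<4$, arbitrarily close to $4$, for which $F_a$ has an acip, $\nu_a$ is mixing, and
\[
\nu_a(w)\ge\frac{\eta(w)}{2^{12}\,\omega(|w|)}\quad\text{for every nonempty word }w.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main} from Theorem~\ref{t:dom}]
(i) If $a<4$, then $\nu_a(\Sigma_r)=1$ for some $r$, by (F1) and \eqref{e:runs}. Unless $\mu(\Sigma_r)=1$ too, $d_n(\mu,\nu_a)$ is infinite for all large $n$.

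Conversely, let $\mu(\Sigma_r)=1$ with $r\ge1$. Concatenate independent blocks, each consisting of the first $2^k$ symbols of a sample from $\mu$ followed by a $1$, and start at a uniformly random position of the first block. The resulting law $\eta_k$ is stationary and is carried by $\Sigma_r$. It satisfies $\eta_k(w)\ge\mu(w)/(2^k+1)$ when $|w|\le2^k$. Let $\eta=\sum_{k\ge1}\eta_k/(k(k+1))$. For $|w|=n$, the term with $k=\max(1,\lceil\log n\rceil)$ gives
\[
\eta(w)\ge\mu(w)/(6n\log^2(2n)).
\]
Theorem~\ref{t:dom} with $\omega(n)=\log(2n)$ yields \eqref{e:main}, and so $d_n(\mu,\nu_a)\le\log n+O(\log\log n)$.

(ii) Let $x_n=1$ when $r+1$ divides $n$. For other $n$, let $x_n$ be a symbol whose $\rho$-conditional probability is at most $1/2$. Then $x\in\Sigma_r$, so $\delta_x\in\cL^+$, while $d(\delta_x,\rho)\ge r/(r+1)$.

(iii) Given $\mu$, apply (i) to the law of $x_11x_21\dots$, which is carried by $\Sigma_1$. Let $\nu$ be the law of the odd-numbered symbols under the resulting $\nu_a$. It is mixing, so $\nu\in\cL_2$, and
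\begin{equation}\label{e:odd}
\nu(x_{1..n})\ge\nu_a(x_11\dots x_n1)\ge\frac{\mu(x_{1..n})}{2^{16}\,n\log^3(4n)}.
\end{equation}
Thus $\nu$ predicts $\mu$. The last assertion follows as in (ii), with no forced symbols.
\end{proof}

The next three subsections prove Theorem~\ref{t:dom}. We approximate $\eta$ by longer and longer cycles. At stage $k$, a small change of the parameter moves mass of order $2^{-k}$ close to the $k$th cycle.

\subsection{Densities and cycles}
Call a finite measure \emph{regular} on a bounded open interval $J$ if it has a density $\phi$ there such that
\[
\phi(z)\le\Big(1+\frac{|z-z'|}{\operatorname{dist}(z,\partial J)}\Big)^2\phi(z')
\quad\text{for all }z,z'\in J.
\]
This inequality holds if $\phi^{-1/2}$ is positive and concave, and it is preserved by sums. Such a density is continuous, and is either positive or identically zero. A family of such densities with bounded integrals is locally bounded and equicontinuous. So, if measures regular on $J$ converge weakly, then the limit is regular on $J$ and the densities converge locally uniformly there.

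\begin{lemma}\label{l:reg}
Let $f=f_c$ have an acip $m$, let $J\subset I_c$ be an open interval, and let $p\ge0$. Let $E$ be a union of components of $f^{-p}(J)$ that contains no postcritical point and no critical point of $f^p$. Then $f^p_*(m|_E)$ is regular on $J$. In particular, $m$ is regular on $J$ if $J$ contains no postcritical point.
\end{lemma}
\begin{proof}
For $j\ge0$, the map $f^{p+j}$ has no critical point in $f^{-j}(E)$, so it sends each component of this set diffeomorphically onto $J$. Let $\lambda$ be normalized Lebesgue measure on $I_c$. By (F4), the measure $f^p_*((f^j_*\lambda)|_E)$ is regular on $J$. By (F1), the Ces\`aro averages of $f^j_*\lambda$ converge weakly to $m$. Since $m(\partial E)=0$, we may restrict to $E$ and pass to the limit.
\end{proof}

Fix $r\ge1$. The words $10^j$, $0\le j\le r$, are called \emph{blocks}. Let $h_0(z)=\sqrt{z-c}$ and $h_1=-h_0$. For a word $u=u_1\dots u_s$ let $h_u=h_{u_1}\circ\dots\circ h_{u_s}$. Put
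\[
Y=\{2\cos\theta:\ \pi/3\le\theta\le\pi-2^{-r-3}\pi\}=[-y_0,1],
\]
so that $1<y_0<2$. For $c=-2$, the map $h_{10^j}$ acts by $\theta\mapsto\pi-\theta/2^{j+1}$ and sends $Y$ into $(-y_0,0)$. By continuity, we can fix an arbitrarily small $\gamma\in(0,2-y_0)$ with the following property. For all $c\in[-2,-2+\gamma]$, each block map sends $Y$ into $(-y_0,0)$ and has Lipschitz constant at most $2/3$ in the coordinate $\theta$. Only these $c$ are considered until the end of the proof.

There is $\kappa\in(0,1)$ such that, for every concatenation $u$ of blocks,
\begin{equation}\label{e:away}
|f_c^j(h_u(z))|\ge\kappa\qquad(z\in Y,\ 0\le j<|u|).
\end{equation}
Indeed, each of these points is $\pm\sqrt{z'-c}$ with $z'\ge-y_0$.

Call $u$ \emph{admissible} if it is a concatenation of an odd number of blocks. Then $h_u$ is a decreasing contraction of $Y$. Its fixed point $q_u(c)$ depends smoothly on $c$ and is a repelling periodic point of $f_c$ with symbol sequence $uuu\dots$. Let $\pi_u$ be the law of this sequence started at a uniformly random position of $u$. Let $M_u$ be the set of $c\in(-2,-2+\gamma)$ for which the orbit of $0$ contains $q_u(c)$. By (F2), all these parameters have an acip.

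The set $M_u$ is not empty. Take any $c'\in(-2,-2+\gamma)$. By \eqref{e:runs}, $f_{c'}^j(0)<0$ for some $j\ge2$, whereas $f_{-2}^j(0)=2$. So $f_c^j(0)=-q_u(c)$ for some $c\in(-2,c')$. Since $f_c$ is even, $c\in M_u$.

\subsection{Moving mass to a cycle}
\begin{lemma}\label{l:key}
Let $u,u'$ be admissible, $c_0\in M_u$, and $0<\epsilon\le1$. There are $t\in[\epsilon/5,8\epsilon]$ and a sequence of parameters $c\in M_{u'}$ tending to $c_0$, along which
\[
\hat m_c(w)\to(1-t)\hat m_{c_0}(w)+t\pi_u(w)
\]
for every word $w$, and $\|\phi_c-\phi_{c_0}\|_1\to2t$.
\end{lemma}

\begin{proof}
We make the orbit of $0$ follow the cycle of $u$ for $n$ turns and come back near $0$. The return map will be close to a parabola that just misses the diagonal, so that it detains nearby orbits for a chosen number of returns. Throughout, $n$ is large, $|c-c_0|\le n^{-2}$, and $C$ denotes constants independent of $n$ and $c$.

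\smallskip\noindent\emph{Step 1: an inverse branch and an exit point.}
Write $q=q_u$, $H_c=h_u$, $s=|u|$, and let $f_{c_0}^l(0)=q(c_0)$. The orbit of $0$ under $f_{c_0}$ does not return to $0$. So, for $c$ near $c_0$, the map $f_c^{l-1}$ has an inverse branch $G_c$ on a fixed closed neighbourhood $U$ of $q(c_0)$, smooth in $(c,z)$, with $G_c(f_c^l(0))=c$. Decreasing $U$ and $\kappa$, we may assume that
\begin{equation}\label{e:away2}
|f_c^j(G_c(z))|\ge\kappa\qquad(z\in U,\ 0\le j<l).
\end{equation}
Then $(-\kappa,\kappa)$ contains no postcritical point of $f_{c_0}$. By Lemma~\ref{l:reg} and (F1), $\phi_{c_0}$ is continuous and positive on this interval.

Put $p=l+ns$ and $\Psi_c=G_c\circ H_c^n$. This is an inverse branch of $f_c^{p-1}$ on $Y$. Since $H_c$ is decreasing, we can fix the parity of $n$ so that $\Psi_c$ is increasing. Let $D=1/\Psi_{c_0}'(0)$, and let $\sigma_u$ be the uniform probability measure on the cycle of $q(c_0)$. As $H_{c_0}^k(0)\to q(c_0)$, the chain rule gives
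\begin{equation}\label{e:D}
p^{-1}\log D\to\chi(\sigma_u)>0.
\end{equation}
By contraction, for all $k\ge0$ and $y,y'\in Y$,
\begin{equation}\label{e:contr}
|H_c^k(y)-H_{c_0}^k(y')|\le C\big((2/3)^k|y-y'|+|c-c_0|\big).
\end{equation}
Summing the logarithms of derivatives along these orbits, we get $|\log(D\Psi_c'(y))|\le C(|y|+1/n)$. Hence there is $v^*\in(0,\kappa)$, independent of $n$, such that
\begin{equation}\label{e:dist}
1/2\le D\Psi_c'(y)\le2\qquad(|y|\le v^*).
\end{equation}

The points $h_1(q_{u'}(c))$ and $h_{10}(q_{u'}(c))$ are distinct. Let $\xi(c)$ be one of them, chosen so that $\xi(c_0)\ne q(c_0)$. As $k\to\infty$, the points $G_{c_0}H_{c_0}^k\xi(c_0)$ tend to $c_0$ from alternate sides. So we can fix $k$ such that, for $c$ near $c_0$,
\[
v=v(c):=\big(G_cH_c^k\xi(c)-c\big)^{1/2}\in(0,v^*).
\]
The orbit of $f_c(v)$ lands on $q_{u'}(c)$, and it avoids $(-\kappa,\kappa)$ by \eqref{e:away} and \eqref{e:away2}. Put $V=(-v,v)$.

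\smallskip\noindent\emph{Step 2: choice of the parameter.}
By (F3), the values of $f_c^l(0)-q(c)$ at $c=c_0\pm n^{-2}$ have opposite signs and are of order $n^{-2}$. The set $H_c^n(Y)$ is exponentially close to $q(c)$. So there is a closed parameter interval on which $f_c^l(0)$ stays in $H_c^n([0,v])$ and passes from one of its ends to the other. Write $f=f_c$ and $g=f^p$. On this parameter interval, $g(0)$ stays in $[0,v]$, it equals $0$ at one end and $v$ at the other, and $c=\Psi_c(g(0))$.

Let $\zeta=(\Psi_c(v)-c)^{1/2}$ and $W=(-\zeta,\zeta)$. For $|z|\le\zeta$ we have $g(z)=\Psi_c^{-1}(z^2+c)$. Thus $g$ is even, it increases on $[0,\zeta]$, and $g(\zeta)=v$. By \eqref{e:dist}, \eqref{e:away} and \eqref{e:away2}, for $|z|\le\zeta$,
\begin{gather}
Dz^2/2\le g(z)-g(0)\le2Dz^2,\label{e:par}\\
|f^j(z)|\ge\kappa\qquad(0<j<p).\label{e:noret}
\end{gather}
In particular, $\zeta\le\sqrt{2/D}<v$.

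Set $b=\epsilon/\phi_{c_0}(0)$ and $N=\lceil bD/p\rceil$. The map $\bar g(z)=g(\min(z,\zeta))$ of $[0,v]$ into itself is continuous in $(c,z)$. At one end of the parameter interval $\bar g^N(0)=0<\zeta$, and at the other $\bar g^N(0)=v>\zeta$. Choose $c$ with $\bar g^N(0)=\zeta$. Since $\bar g$ sends all of $[\zeta,v]$ to $v$, the earlier iterates are below $\zeta$. Therefore
\begin{equation}\label{e:orbit}
g^i(0)\in W\ (0\le i<N),\quad g^N(0)=\zeta,\quad g^{N+1}(0)=v.
\end{equation}
It follows that $c\in M_{u'}$, and that the $f$-orbit of $0$ visits $V$ only at the times $0,p,\dots,Np$. Moreover,
\begin{equation}\label{e:g0}
g(0)>1/(8D).
\end{equation}
Otherwise \eqref{e:par} would give $g^i(0)\le1/(4D)<v$ for all $i\le N+1$ by induction, contrary to \eqref{e:orbit}.

\smallskip\noindent\emph{Step 3: the mass of the trap.}
For $z\in W$ let $T(z)$ be the least $i\ge1$ with $g^i(z)\notin W$. By monotonicity and \eqref{e:orbit}, $T\le N$ on $W$, and $T(z)=N$ when $|z|<g(0)$. If $4/D\le|z|<\zeta$, then $g(z)\ge2|z|$ by \eqref{e:par}, and so $T(z)\le\log D$. Together with \eqref{e:g0}, this gives
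\[
\frac N{4D}\le\int_WT\,dz\le\frac{8N}D+2\sqrt{2/D}\,\log D.
\]
By \eqref{e:D} and the choice of $N$,
\begin{equation}\label{e:T}
b/4\le p\int_WT\,dz\le8b+o(1).
\end{equation}

Let $m=m_c$ and $m'=m-g_*(m|_W)=g_*(m|_{\mathbb R\setminus W})$. The interval $W$ is a component of $f^{-p}(V)$. In view of the times at which the orbit of $0$ visits $V$, the only critical point of $f^p$ in $f^{-p}(V)$ is $0$. For the same reason, the only postcritical points there are $g^i(0)$ with $0<i<N$. All of these lie in $W$. Lemma~\ref{l:reg} with $E=f^{-p}(V)\setminus W$ shows that $m'$ is regular on $V$. Call its density $\psi$.

The sets $W_i=\{z\in W:T(z)\ge i\}$ satisfy $W_{i+1}=W\cap g^{-1}(W_i)$. So $m(W_i)=\int_{W_i}\psi\,dz+m(W_{i+1})$, and summing over $1\le i\le N$ gives
\begin{equation}\label{e:mW}
m(W)=\int_W\psi T\,dz.
\end{equation}
By \eqref{e:noret}, the sets $f^{-j}(W)$, $0\le j<p$, are disjoint. Hence, by invariance, for every Borel set $A$,
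\begin{align*}
m(A)&\ge\sum_{j=0}^{p-1}m\big(f^{-(p-1-j)}W\cap f^{-(p-1)}A\big)\\
&=\sum_{j=0}^{p-1}m(W\cap f^{-j}A).
\end{align*}
That is,
\begin{equation}\label{e:tower}
m\ge\sum_{j=0}^{p-1}f^j_*(m|_W),\quad\text{and so}\quad p\,m(W)\le1.
\end{equation}

\smallskip\noindent\emph{Step 4: the limit.}
Pass to a subsequence of $n$ along which $p\,m(W)$ tends to some $t$ and $m$ tends weakly to some $m_\infty$. The limit is an $f_{c_0}$-invariant probability measure.

Let $Q$ be the union of the forward $f_{c_0}$-orbits of the points $H_{c_0}^i(0)$ and $H_{c_0}^i(v(c_0))$, $i\ge0$. This set is countable. It is compact, since it accumulates only on the cycle of $q_u(c_0)$, which it contains. Each of its points lands on that cycle or on the cycle of $q_{u'}(c_0)$.

By \eqref{e:orbit}, a postcritical point of $f$ either belongs to the orbit of $v$, or equals $f^j(\Psi_c(y))$ with $0\le j<p$ and $y\in[0,\zeta]\cup\{v\}$. Since $\zeta\to0$, \eqref{e:contr} shows that all these points are within $o(1)$ of $Q$, uniformly.

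Consider a bounded open interval whose closure misses $Q$. It lies either inside or outside $[c_0,f_{c_0}(c_0)]$. For large $n$, the measure $m$ is regular on it: by Lemma~\ref{l:reg} in the first case, and because $m$ vanishes there in the second. Thus $m_\infty$ has a density off $Q$, and $\phi_c$ converges to this density at every point outside $Q$.

The measure $\sigma=m_\infty|_Q$ is atomic. The atoms of an invariant probability measure lie on cycles and have equal masses along each cycle. So $\sigma$ is invariant and is carried by the two repelling cycles above. Let $\tau$ be its total mass. By uniqueness of the acip,
\[
m_\infty=(1-\tau)m_{c_0}+\sigma.
\]
For $0\le i\le n-\sqrt n$, the set $f^{l+is}(W)\subset H_c^{n-i}(Y)$ is within $o(1)$ of $q(c_0)$. Hence the sum in \eqref{e:tower} tends weakly to $t\sigma_u$, and $\sigma\ge t\sigma_u$.

Since $m(W)\to0$, the measures $m'$ also tend to $m_\infty$. They are regular on a fixed neighbourhood of $0$, so $\psi\to(1-\tau)\phi_{c_0}$ uniformly near $0$. Now \eqref{e:T} and \eqref{e:mW} give
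\begin{equation}\label{e:t}
(1-\tau)\epsilon/4\le t\le8(1-\tau)\epsilon.
\end{equation}

\smallskip\noindent\emph{Step 5: there is no other singular mass.}
The measure $m_\infty$ gives no mass to the iterated preimages of $0$. Therefore $\hat m(w)\to\hat m_\infty(w)$ for every word $w$. On stationary binary processes, the entropy rate is affine and upper semicontinuous, and it vanishes on periodic processes. So (F1) implies
\begin{equation}\label{e:up}
\limsup\chi(m)\le(1-\tau)\chi(m_{c_0}).
\end{equation}

On the other hand, $\chi(m)=\chi(m')+\chi(g_*(m|_W))$. The first term tends to $\chi(m_\infty)$, because the densities $\psi$ are uniformly bounded near $0$. By \eqref{e:g0}, $g>1/(8D)$ on $W$, so the second term is at least $-m(W)\log(4D)$. By \eqref{e:D}, this bound tends to $-t\chi(\sigma_u)$. Hence
\[
\liminf\chi(m)\ge(1-\tau)\chi(m_{c_0})+\chi(\sigma-t\sigma_u).
\]
Comparing with \eqref{e:up}, we get $\chi(\sigma-t\sigma_u)\le0$. But $\sigma-t\sigma_u$ is a nonnegative invariant measure carried by repelling cycles, so it must be zero.

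Thus $\tau=t$, and \eqref{e:t} gives $\epsilon/5\le t\le8\epsilon$. Also $\hat m_\infty=(1-t)\hat m_{c_0}+t\pi_u$. Finally, $\phi_c\to(1-t)\phi_{c_0}$ almost everywhere, and dominated convergence yields
\[
\|\phi_c-\phi_{c_0}\|_1=2\int(\phi_{c_0}-\phi_c)^+\,dz\to2t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:dom}}
Let $\eta'$ be the average of $\eta$ and a stationary Markov measure whose support is $\Sigma_1$. Choose $0=n_0<n_1<\dots$ so that $\omega(n)\ge2^k$ for $n>n_k$.

For each $k\ge1$ there is an admissible word $u^{(k)}$ such that
\begin{equation}\label{e:per}
\pi_{u^{(k)}}(w)\ge\eta'(w)/2\qquad(|w|\le n_k).
\end{equation}
To see this, let $L=4n_k$ and let $K$ be large. Concatenate $\lceil K\eta'(x)\rceil$ copies of the word $1x$ for each $x\in\X^L$, and append a $1$ if the number of blocks is even. The result has length at most $(K+2^L)(L+1)+1$. By stationarity, it contains each nonempty $w$ with $|w|\le n_k$ at least $K(3n_k+1)\eta'(w)$ times. This proves \eqref{e:per}.

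Let $\epsilon_k=2^{-k-5}$ and take $c_1\in M_{u^{(1)}}$. Given $c_k\in M_{u^{(k)}}$, Lemma~\ref{l:key} provides $c_{k+1}\in M_{u^{(k+1)}}$, as close to $c_k$ as we like, such that
\begin{gather*}
\|\phi_{c_{k+1}}-\phi_{c_k}\|_1\le17\epsilon_k,\\
\hat m_{c_{k+1}}(w)\ge(1-9\epsilon_k)\hat m_{c_k}(w)+\frac{\epsilon_k}6\pi_{u^{(k)}}(w)
\end{gather*}
for all $|w|\le n_k$. Take the steps so small that $c_k$ converges to some $c\in(-2,-2+\gamma)$.

The densities $\phi_{c_k}$ converge in $L^1$. Testing against continuous functions shows that their limit is an $f_c$-invariant probability density. So $f_c$ has an acip, and $\hat m_{c_k}(w)\to\hat m_c(w)$ for every $w$. We have $\prod_j(1-9\epsilon_j)>1/2$. For $n_{k-1}<|w|\le n_k$ it follows from \eqref{e:per} that
\[
\hat m_c(w)\ge\frac{\epsilon_k}{24}\,\eta'(w)
\ge\frac{\eta'(w)}{2^{11}\omega(|w|)}
\ge\frac{\eta(w)}{2^{12}\omega(|w|)}.
\]

It remains to check mixing. Every word without $00$ has positive $\hat m_c$-probability, and there are at least $1.6^n$ such words of length $n$. With $\ell$ as in (F1), only one of the $\ell$ intervals can produce both symbols. So at most $\ell\,2^{\lceil n/\ell\rceil}$ words of length $n$ have positive probability. Since $1.6>\sqrt2$, we get $\ell=1$, and $m_c$ is mixing. As $\gamma$ was arbitrarily small, $a$ is arbitrarily close to $4$.\hfill$\square$

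\subsection{Tightness of the results}
The function $\omega$ in Theorem~\ref{t:dom} cannot be bounded. Otherwise, taking $\eta$ concentrated on $111\dots$, we would get an atom for $\nu_a$, which is ergodic and has positive entropy.

The leading term $\log n$ of the error in Theorem~\ref{t:main}(i) cannot be lowered, even if all stationary predictors are allowed. Let $x=0111\dots$. Occurrences of $x_{1..n}$ at the positions $1,\dots,n$ exclude one another. So every stationary $\nu$ has $\nu(x_{1..n})\le1/n$, that is, $d_n(\delta_x,\nu)\ge\log n$.

One cannot take $\epsilon=0$ in Theorem~\ref{t:main}(ii). The measure of maximal entropy on $\Sigma_r$ gives each allowed word of length $n$ probability at least a constant times $2^{-\alpha_rn}$, where $\alpha_r<1$. Let $\rho$ be a mixture, with positive weights, of these measures and $\nu_4$. By part (i), $d(\mu,\rho)<1$ for every $\mu\in\cL^+$.

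Finally, the logistic maps cannot be replaced by the tent maps $y\mapsto\beta\min(y,1-y)$, $1<\beta\le2$. Let $\vartheta_\beta$ be the analogue of $\nu_a$, and let $A_{\beta,n}$ be the set of words of length $n$ that code an interval of positive length. The invariant density is bounded \cite{LY}, so $\vartheta_\beta(x_{1..n})\le C_\beta\beta^{-n}$. The sets $A_{\beta,n}$ increase with $\beta$, by kneading theory \cite{MT}, and $|A_{\beta,n}|=\beta^{n+o(n)}$ \cite{MSz}.

For each $n$ and each rational $\beta'\in(1,2]$, take a measure whose first $n$ symbols are uniform on $A_{\beta',n}$. Let $\rho$ be the mixture of these measures with weights $k_{\beta'}/(n(n+1))$, where the $k_{\beta'}$ are positive and sum to $1$. For every rational $\beta'\in[\beta,2]$ we then have, uniformly in $x_{1..n}$,
\[
\vartheta_\beta(x_{1..n})\le(\beta'/\beta)^n\,2^{o(n)}\rho(x_{1..n}).
\]
Hence $\rho$ predicts every source that is predicted by some $\vartheta_\beta$.

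\subsection{Other measures of prediction quality}
The bounds \eqref{e:main} and \eqref{e:odd} hold word by word, so they also control the regret on individual sequences. By \eqref{e:odd}, for every predictor there is a member of $\cL_2$ whose cumulative logarithmic loss is larger by at most $\log n+O(\log\log n)$ on every sequence. Applied to the predictor of \cite{BR}, this gives one logistic map which, observed at every second step, predicts all stationary ergodic binary sources.

The impossibility also holds for time-averaged absolute and squared errors. On the sequence $x$ from the proof of Theorem~\ref{t:main}(ii), the absolute error of $\rho$ is at least $1/2$ at a fraction $r/(r+1)$ of the steps. The cumulative absolute error of $\nu_a$ is at most $-\log\nu_a(x_{1..n})=O(\log n)$, because $1-y\le-\log y$ on $(0,1]$. We make no claim about errors that are not averaged over time.

\end{document}
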